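\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,paralist,algorithm,algorithmic,hyperref}

\newcommand{\CB}{\textsc{CB}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{A short analysis of bandits with adversarial scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lykouris, Mirrokni, and Paes Leme showed that their elimination algorithm AAEAS has logarithmic regret even when an adversary multiplies all mean rewards by a hidden factor in every round. We give a self-contained proof in under a page. The regret due to an arm equals the expected lead of the best arm over it, and the elimination rule caps that lead. The only tail estimate still needed is one application of Markov's inequality. We also give a short direct proof of their guarantee for log-barrier mirror descent, and show that this second guarantee requires a unique best arm.
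\end{abstract}

\section{Introduction}
In a bandit problem with \emph{adversarial scaling}, arm $a$ has mean reward $q^t\cdot\theta(a)$ in round $t$. The number $\theta(a)$ is fixed, while $q^t$ is chosen adaptively and never revealed. In advertising, for example, $\theta(a)$ measures how good an ad is and $q^t$ how inclined the current user is to click. A round with small $q^t$ carries little information, so counting pulls no longer tells the learner how much she knows.

Lykouris, Mirrokni, and Paes Leme \cite{LMP20} introduced this model, together with a variant of Active Arm Elimination \cite{EMM06} called AAEAS. It samples uniformly among the surviving arms and computes its confidence radius from the total reward collected. Their main theorem \cite[Theorem 3.1]{LMP20} bounds its pseudo-regret, for $k$ arms, $T$ rounds and gaps $\Delta(a)$, by
$$O\Big(\sum_{a\neq a^\star}\frac{k\log(kT)}{\Delta(a)}\Big).$$
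Their proof cuts time into phases and places two-sided Chernoff intervals around $k+1$ sums in every round. A case analysis relates the observed radius to these intervals. An elimination time is then proposed for each arm and verified by a further chain of estimates. Since the summands are dependent, a complete account also needs a martingale form of the Chernoff bound. This prompts the question:
\begin{center}\emph{How much concentration does robustness to adversarial scaling really need?}\end{center}

\paragraph{Our contribution.}
We show that one use of Markov's inequality is enough. Theorem~\ref{thm:main} proves the bound above for the unmodified algorithm, for arbitrary rewards in $[0,1]$, against an adaptive adversary, and with explicit constants. Markov's inequality serves only to keep the best arm active. The regret of every other arm is bounded through expectations alone: we never estimate when the arm is eliminated, and we never show that any sum is close to its mean. Two short corollaries give a high-probability bound and remove the factor $k$ by a change of radius. The latter answers a question in the conclusion of \cite{LMP20}.

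The other theorem of that paper \cite[Theorem 3.4]{LMP20} concerns BROAD, which is log-barrier mirror descent \cite{FLLST16} with the restarts of Wei and Luo \cite{WL18}. Its proof quotes two lemmas from \cite{WL18}, one of which contains the whole regret analysis of the algorithm. In Section~\ref{sec:broad} we get what is needed by taking logarithms in the update rule, without Bregman divergences or a stability lemma. Like the original proof, ours uses that the best arm is unique. Section~\ref{sec:ties} shows that the bound is false otherwise.

\paragraph{Related work.}
We know of no proof of the AAEAS bound other than the original one. Our argument draws on three earlier lines of work, although it invokes no result from them.
\begin{compactitem}
\item The closest is the analysis of \emph{TopRank} by Lattimore, Kveton, Li, and Szepesv\'ari \cite{LKLS18}, for ranking with binary clicks. They already charge regret to the click difference of two items and note that it exceeds their threshold by at most one. They then bound this difference (their Lemma 5) using a two-sided self-normalized inequality (their Lemma 6). For AAEAS, that route would also require real-valued increments and control of the total reward. We replace this step by Jensen's inequality. The radius in Corollary~\ref{cor:pair} is essentially theirs.
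\item Evaluating a stopped sum once through its drift and once through the stopping rule is Wald's method in \emph{sequential analysis} \cite{Wal45}; see \cite{GKL16} for sequential tests in bandits. Our product of linear factors and inequality \eqref{eq:log} come from the Prod algorithm \cite{CMS07}. Summing such products over a grid is a standard device in testing by betting \cite{WR24}.
\item Bounding regret by its own square root is the \emph{self-bounding} technique \cite{GSE14,WL18,ZS21}. It is applied in \cite{LMP20} to BROAD, and we apply it to elimination as well. Lemma~\ref{lem:epoch} is a form of the second-order bound of \cite{WL18} with a different proof. The steps from that lemma to Theorem~\ref{thm:broad} follow \cite{WL18,LMP20}.
\end{compactitem}

\section{Model}
There are $k\ge2$ arms with unknown intrinsic means $\theta(a)\in[0,1]$. As in \cite{LMP20}, we normalize the largest to $1$ by moving a constant factor into the scaling. Fix an arm $a^\star$ with $\theta(a^\star)=1$ and let $\Delta(a)=1-\theta(a)$. Round $t=1,\dots,T$ has three steps.
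\begin{compactitem}
\item The learner picks a distribution $p^t$ on the arms.
\item Knowing $p^t$ and the past, the adversary picks $q^t\in[0,1]$ and, for each arm $a$, a reward distribution on $[0,1]$ with mean $q^t\theta(a)$.
\item The rewards $r^t(a)$ are sampled and, independently of them, an arm $a^t\sim p^t$. The learner sees only $r^t(a^t)$.
\end{compactitem}
Let $\Exp_t$ denote expectation given everything before the third step of round $t$. Then
\begin{equation}\label{eq:model}
\Exp_t\big[r^t(b)\,\one[a^t=a]\big]=p^t(a)\,q^t\,\theta(b)\qquad\text{for all arms }a,b.
\end{equation}

\paragraph{Regret.} The pseudo-regret is
$$\Reg=\Exp\sum_{t=1}^T\big(r^t(a^\star)-r^t(a^t)\big)=\Exp\sum_{t=1}^Tq^t\Delta(a^t).$$

\section{Short proofs of robustness to adversarial scaling}
Section~\ref{sec:aae} treats elimination and Section~\ref{sec:broad} treats mirror descent. They can be read independently. Both use the inequality
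\begin{equation}\label{eq:log}
\ln(1-x)\ge-x-x^2\qquad\text{for }|x|\le\tfrac12 .
\end{equation}
It holds because the difference of the two sides vanishes at $0$, and its derivative $x(1-2x)/(1-x)$ has the sign of $x$.

\subsection{Active Arm Elimination with Adversarial Scaling}\label{sec:aae}
Algorithm~\ref{alg} restates AAEAS. For a parameter $\delta\in(0,1]$, it uses\footnote{In the notation of \cite{LMP20}, $L=\log(2/\delta')$ with $\delta'=\delta/((k+1)T)$. This is the value of $\delta'$ in their proof; their pseudocode misprints it as the reciprocal.}
$$L=\ln\frac{2(k+1)T}{\delta}>1,\qquad \CB(S)=\max\big(4\sqrt{SL},\;8\sqrt k\,L\big).$$

\begin{algorithm}[H]
\caption{AAEAS \cite{LMP20}}\label{alg}
\begin{algorithmic}
\STATE Start with active set $\A=[k]$, total reward $S=0$, and $R(a)=0$ for every arm.
\FOR{$t=1,\dots,T$}
\STATE Draw $a^t$ uniformly from $\A$, and add $r^t(a^t)$ to both $R(a^t)$ and $S$.
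\STATE Remove from $\A$ every arm $a$ such that $R(b)-R(a)>\CB(S)$ for some $b\in\A$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the last step we say that $b$ \emph{eliminates} $a$. We write $\A^t$ for the active set at the start of round $t$.

\begin{theorem}\label{thm:main}
AAEAS satisfies
$$\Reg\le\sum_{a:\,\Delta(a)>0}\frac{34\,kL}{\Delta(a)}+\frac{\delta T}{2}.$$
In particular, for $\delta=1/T$ its pseudo-regret is $O\big(\sum_{a\ne a^\star}k\log(kT)/\Delta(a)\big)$.
\end{theorem}

\begin{proof}
Fix $a\neq a^\star$, and let $\tau\le T$ be the last round that starts with both $a$ and $a^\star$ active. Whether $t\le\tau$ is known before round $t$. For $t\le\tau$ put
$$X^t=r^t(a^t)\big(\one[a^t=a^\star]-\one[a^t=a]\big),\qquad w^t=\frac{q^t}{|\A^t|},$$
and for $t>\tau$ put $X^t=w^t=0$. At the end of round $\tau$, the lead $R(a^\star)-R(a)$ is $D=\sum_tX^t$ and the total reward is $S=\sum_{t\le\tau}r^t(a^t)$. Both $|D|$ and $\sum_t(X^t)^2$ are at most $S$, and $S\le T$. By \eqref{eq:model},
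\begin{equation}\label{eq:drift}
\Exp_t[X^t]=\Delta(a)\,w^t\ge0,\qquad \Exp_t\big[r^t(a^t)\one[t\le\tau]\big]\le k\,w^t.
\end{equation}

\paragraph{First property: $a$ is unlikely to eliminate $a^\star$.}
Consider
$$W=\sum_{j=2}^T\ \prod_{t=1}^T\Big(1-\frac{X^t}{j}\Big).$$
Every factor is positive and has conditional mean at most $1$, so $\Exp[W]\le T$. If $a$ eliminates $a^\star$, it does so in round $\tau$, and then $S\ge-D>4\sqrt{SL}$. In that case $x=\sqrt{S/L}$ lies in $(4,T]$, so $j=\lceil x\rceil\le2x$ indexes a term of $W$. Applying \eqref{eq:log} to this term,
$$\ln W\ \ge\ \frac{-D}{j}-\frac{S}{j^2}\ \ge\ \frac{4\sqrt{SL}}{2x}-\frac{S}{x^2}\ =\ L.$$
By Markov's inequality, $a$ eliminates $a^\star$ with probability at most $Te^{-L}$.

\paragraph{Second property: $a$ costs little while $a^\star$ is active.}
The pulls of $a$ made while $a^\star$ is active contribute $\rho=\Delta(a)\,\Exp\sum_tw^t$ to the pseudo-regret. This is zero if $\Delta(a)=0$, so assume $\Delta(a)>0$. Summing \eqref{eq:drift} over $t$ gives
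$$\Exp[D]=\rho,\qquad \Exp[S]\le\frac{k\rho}{\Delta(a)}.$$
Arm $a^\star$ did not eliminate $a$ before round $\tau$, one round adds at most $1$ to the lead, and $\CB$ is nondecreasing. Hence, on every outcome,
\begin{equation}\label{eq:cap}
D\le\CB(S)+1\le4\sqrt{SL}+9kL.
\end{equation}
Taking expectations, and using Jensen's inequality and then AM--GM,
$$\rho\ \le\ 4\sqrt{\frac{kL\rho}{\Delta(a)}}+9kL\ \le\ \frac\rho2+\frac{8kL}{\Delta(a)}+9kL .$$
Therefore $\rho\le34kL/\Delta(a)$.

Summing over $a$ accounts for all rounds in which $a^\star$ is active. The remaining rounds cost at most $T$ in total, and by the first property they exist with probability at most $kTe^{-L}\le\delta/2$.
\end{proof}

The first property used only that $S$ is at least the reward of the two arms being compared. Building the radius from that smaller quantity saves the factor $k$.

\begin{corollary}\label{cor:pair}
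Change Algorithm~\ref{alg} so that $b$ eliminates $a$ when $R(b)-R(a)>4\sqrt{(R(a)+R(b))L}$. Then
$\Reg\le\sum_{a:\,\Delta(a)>0}34L/\Delta(a)+\delta T/2$.
\end{corollary}
\begin{proof}
Repeat the proof with $S=\sum_t|X^t|$, the value of $R(a)+R(a^\star)$ after round $\tau$. The first property is unchanged. In the second, we now have $\Exp[S]\le2\rho/\Delta(a)$ and $D\le4\sqrt{SL}+1$. This gives $\rho\le\rho/2+16L/\Delta(a)+1$.
\end{proof}

As noted in \cite[Remark 3.3]{LMP20}, the gap-dependent bound for AAEAS also holds with high probability. This too follows from \eqref{eq:cap}. (That remark further caps each summand by $\sqrt T$, which we do not claim.)

\begin{corollary}
If the best arm is unique, then with probability at least $1-\delta$, AAEAS satisfies
$\sum_t\big(r^t(a^\star)-r^t(a^t)\big)\le\sum_{a\ne a^\star}108\,kL/\Delta(a)$.
\end{corollary}
\begin{proof}
Fix $a\ne a^\star$ and keep the notation from the proof of Theorem~\ref{thm:main}. For $t\le\tau$ let
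$$G^t=\big(r^t(a^\star)-r^t(a)\big)\one[a^t=a],\qquad Y^t=G^t-3X^t+\tfrac{\Delta(a)}{k}\,r^t(a^t),$$
and let both be $0$ afterwards. We have $|Y^t|\le5$, and \eqref{eq:model} gives $\Exp_t[Y^t]\le-\Delta(a)w^t$ and $\Exp_t|Y^t|\le9w^t$. Thus $\Exp_t[(Y^t)^2]\le45w^t$. For $\lambda=\Delta(a)/45$, the bound $e^y\le1+y+y^2$ on $[-1,1]$ yields $\Exp_t[e^{\lambda Y^t}]\le1$. By Markov's inequality, $\sum_tY^t\le L/\lambda$ except with probability $e^{-L}$. When this holds, \eqref{eq:cap} and AM--GM give
$$\sum_tG^t\le\Big(12\sqrt{SL}-\frac{\Delta(a)S}{k}\Big)+27kL+\frac{45L}{\Delta(a)}\le\frac{(36+27+45)\,kL}{\Delta(a)}.$$
If $a^\star$ is never eliminated, these sums add up over $a$ to the realized regret. The total failure probability is at most $k(T+1)e^{-L}\le\delta$.
\end{proof}

\subsection{Online Mirror Descent with Log-Barrier}\label{sec:broad}
We use the version of BROAD for rewards given in \cite{LMP20}, and assume $T\ge3$. The algorithm runs in epochs $j=0,1,\dots$ with learning rates $\eta_j=2^{-j}\eta_0$. Here $\eta_0\le1/2$ is any positive constant; the analysis in \cite{WL18} asks for $\eta_0\le1/162$. Each epoch starts from the uniform distribution. With $\widehat r^t(a)=r^t(a)\one[a^t=a]/p^t(a)$, the update at rate $\eta$ is
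\begin{equation}\label{eq:update}
\frac1{p^{t+1}(a)}=\frac1{p^t(a)}-\eta\,\widehat r^t(a)+\gamma^t,
\end{equation}
where $\gamma^t\ge0$ makes the probabilities sum to one. Let
$$z^t(a)=p^t(a)\big(\widehat r^t(a)-r^t(a^t)\big)=r^t(a^t)\big(\one[a^t=a]-p^t(a)\big),\qquad v^t=\sum_az^t(a)^2.$$
An epoch ends once its values $v^t$ add up to at least $k\ln T/(3\eta^2)$. Note that $|z^t(a)|\le1$, $\sum_az^t(a)=0$ and $v^t\le2$.

\begin{theorem}\label{thm:broad}
If $\Delta=\min_{a\ne a^\star}\Delta(a)$ is positive, then BROAD has pseudo-regret $O(k\log T/\Delta)$.
\end{theorem}

The proof rests on a deterministic inequality for a single epoch.

\begin{lemma}\label{lem:epoch}
Let $I$ be an initial segment of an epoch with rate $\eta$, and let $\tilde p$ be the distribution reached after the updates in $I$, before any restart. For every arm $b$,
$$\frac1{\tilde p(b)}+\eta\sum_{t\in I}\big(\widehat r^t(b)-r^t(a^t)\big)\le4k\ln T.$$
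\end{lemma}
\begin{proof}
Put $c^t=\gamma^t-\eta r^t(a^t)$. Summing \eqref{eq:update} over $I$ shows that the left side equals $k+\sum_{t\in I}c^t$. Multiplying \eqref{eq:update} by $p^{t+1}(a)$ gives
\begin{equation}\label{eq:ratio}
\frac{p^{t+1}(a)}{p^t(a)}\big(1-\eta z^t(a)\big)=1-c^tp^{t+1}(a).
\end{equation}
Take logarithms and sum over $a$. Using \eqref{eq:log} on the left and $\ln(1-y)\le-y$ on the right,
\begin{equation}\label{eq:c}
c^t\le\eta^2v^t+\sum_a\ln\frac{p^t(a)}{p^{t+1}(a)}.
\end{equation}
The left side of \eqref{eq:ratio} is positive, so summing \eqref{eq:ratio} over $a$ shows that $c^t<k$, and hence $\gamma^t\le2k$. By \eqref{eq:update}, it follows that $1/\tilde p(a)\le k+2kT\le kT^2$. Now \eqref{eq:c} telescopes, and the restart rule gives
$$k+\sum_{t\in I}c^t\le k+\eta^2\sum_{t\in I}v^t+\sum_a\ln\frac1{k\tilde p(a)}\le k+\Big(\frac{k\ln T}3+2\eta^2\Big)+2k\ln T.$$
This is at most $4k\ln T$.
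\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:broad}]
Let $J$ be the epoch containing round $T$, and let $V=\sum_{t\le T}v^t$. If $J\ge1$, then epoch $J-1$ was completed, so $V\ge k\ln T/(12\eta_J^2)$. In all cases,
\begin{equation}\label{eq:rate}
\frac1{\eta_J}\le\frac1{\eta_0}+\sqrt{\frac{12V}{k\ln T}}.
\end{equation}
Apply Lemma~\ref{lem:epoch} with $b=a^\star$ to each epoch, divide by its rate, and add. Since $\Exp_t[\widehat r^t(a^\star)]=q^t$ and $\sum_{j\le J}1/\eta_j\le2/\eta_J$, we get $\Reg\le8k\ln T\cdot\Exp[1/\eta_J]$.

Next, $\Exp_t[r^t(a)^2]\le q^t$ for every arm. Writing $e_a$ for the standard basis vectors,
$$\Exp_t[v^t]\le q^t\sum_ap^t(a)\|e_a-p^t\|_2^2=q^t\big(1-\|p^t\|_2^2\big)\le2q^t\big(1-p^t(a^\star)\big).$$
Every arm other than $a^\star$ has gap at least $\Delta$, so $\Exp[V]\le2\Reg/\Delta$. By \eqref{eq:rate}, Jensen's inequality and AM--GM,
$$\Reg\le\frac{8k\ln T}{\eta_0}+8\sqrt{\frac{24k\ln T\cdot\Reg}{\Delta}}\le\frac{8k\ln T}{\eta_0}+\frac\Reg2+\frac{768k\ln T}{\Delta}.$$
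Rearranging proves the theorem.
\end{proof}

\section{An attack against BROAD with tied arms}\label{sec:ties}
The statement of \cite[Theorem 3.4]{LMP20} takes $\Delta$ to be the smallest non-zero gap, which could be read as allowing several best arms. Its proof, like ours, needs every arm other than $a^\star$ to have gap at least $\Delta$. Ties are harmless in Theorem~\ref{thm:main}, and also for several regularized algorithms in stochastic bandits \cite{Ito21,JLL23}. For BROAD, however, two tied arms keep triggering restarts, and each restart revives the bad arms.

\begin{proposition}
Let $k=3$, $\theta=(1,1,0)$ and $q^t=1$ for all $t$. Then BROAD has pseudo-regret $\Omega(\sqrt T/\log^3T)$ as $T\to\infty$.
\end{proposition}
\begin{proof}
The rewards are deterministic and $\Reg=\Exp\sum_tp^t(3)$. Define $J$ and $V$ as above; implied constants depend only on $\eta_0$. Since $V\le2T$, inequality \eqref{eq:rate} gives $1/\eta_J=O(\sqrt T)$ and $J=O(\log T)$ on every outcome.

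\paragraph{The learning rate becomes small.}
Fix a round $t$ and an arm $b\in\{1,2\}$. Add Lemma~\ref{lem:epoch} over the earlier epochs and over the (possibly empty) part of the current epoch preceding $t$. Writing $\eta(s)$ for the rate in round $s$, and dropping the positive terms $1/\tilde p(b)$ of the earlier epochs,
$$\frac1{p^t(b)}+\sum_{s<t}\eta(s)\big(\widehat r^s(b)-r^s(a^s)\big)\le12(J+1)\ln T.$$
Each summand has nonnegative mean, because $b$ is optimal and $\eta(s)$ is known before round $s$. Thus $\Exp[1/p^t(b)]=O(\log^2T)$. For $m^t=\min(p^t(1),p^t(2))$ this gives $\Exp[1/m^t]=O(\log^2T)$, so $\Exp[m^t]=\Omega(1/\log^2T)$ by Jensen's inequality.

When the less likely of arms $1$ and $2$ is drawn, $v^t\ge(1-m^t)^2\ge1/4$. Hence $\Exp[V]=\Omega(T/\log^2T)$. On the other hand, the restart rule gives
$$V\le\sum_{j\le J}\Big(\frac{\ln T}{\eta_j^2}+2\Big)=O\Big(\frac{\log T}{\eta_J^2}\Big)=O\Big(\frac{\sqrt T\log T}{\eta_J}\Big).$$
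Therefore $\Exp[1/\eta_J]=\Omega(\sqrt T/\log^3T)$.

\paragraph{A small learning rate is costly.}
Since $\gamma^t\ge0$, only the drawn arm can gain probability in \eqref{eq:update}. It gains at most $\eta$, because $p^t(a^t)\ge(1-\eta)p^{t+1}(a^t)$. So within an epoch $p^t(3)$ falls by at most $\eta$ per round. A completed epoch has at least $\ln T/(2\eta^2)\ge1/\eta$ rounds, and $p^t(3)\ge1/6$ in the first $\lceil1/(6\eta)\rceil$ of them. If $J\ge1$, epoch $J-1$ therefore contributes at least $1/(72\eta_J)$ to $\sum_tp^t(3)$. It follows that $\Reg\ge(\Exp[1/\eta_J]-1/\eta_0)/72$.
\end{proof}

\section{Conclusion}
Under uniform sampling from the active set, the hidden scaling affects the regret of an arm and the expected lead of the best arm in exactly the same way. An elimination rule that caps the lead therefore caps the regret, and the scaling never has to be estimated, even in the analysis. Two questions from \cite{LMP20} are not addressed here. One is whether elimination can replace $\log T$ by $\log\sum_tq^t$ without knowing that sum. The other is why Thompson Sampling does well when all means are small.

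\end{document}
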